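\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,float,hyperref}
\floatstyle{ruled}
\newfloat{subroutine}{htbp}{loa}
\floatname{subroutine}{Subroutine}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\operatorname{\mathbb{E}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\title{Efficient Learning of Random Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

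\begin{abstract}
We give a polynomial time algorithm that reconstructs an $n$-dimensional polytope with $m$ facets in random directions from uniformly random points inside it. The polytope may be distorted by an arbitrary unknown affine map. The number $m$ may be any polynomial in $n$ that is at least $n^{1+\delta}$, and the exponent of the running time $\poly(m/\eps)$ depends only on $\delta$. The same method properly learns an intersection of polynomially many random half-spaces from labeled Gaussian examples in polynomial time. This answers, for random instances, the questions of Frieze, Jerrum and Kannan and of Anderson, Goyal and Rademacher on polytopes other than parallelepipeds and simplices.

Both results follow from a theorem in which only one facet is random. If an \emph{arbitrary} unknown log-concave distribution is cut by a half-space in a random direction that removes a polynomially small mass $p$, then in time $\poly(n/p)$ we can produce a list that contains a close approximation of the half-space. The proof studies one cumulant tensor of high order and uses the recently proved Kannan--Lov\'asz--Simonovits inequality.
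\end{abstract}

\section{Introduction}

Which convex bodies can be reconstructed in polynomial time from uniformly random points? A general body in $\RR^n$ requires $2^{\Omega(\sqrt n)}$ points \cite{GR09}. For a polytope with polynomially many facets, polynomially many points are enough, and the difficulty is computational. Frieze, Jerrum and Kannan \cite{FJK} learned parallelepipeds and asked about other bodies. Anderson, Goyal and Rademacher \cite{AGR} learned simplices. They asked whether other polytopes can be learned, and whether this can be done from labeled Gaussian points.

Parallelepipeds and simplices are special in two ways. They come from product measures, so their moments have closed forms. They also have only $O(n)$ facets, each of which leaves a large mark on the third or fourth moment. A typical polytope with $n^{10}$ facets has neither property. Its facets interact, each one cuts off a polynomially small fraction of the volume, and there are more facets than entries in the fourth moment tensor. In this paper we show that such a polytope can nevertheless be learned in polynomial time.

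\paragraph{Previous work.}
The algorithms for parallelepipeds \cite{FJK,NR09} and simplices \cite{AGR} use the local search technique of Independent Component Analysis (ICA). We know of no earlier polynomial time algorithm for random polytopes with a superlinear number of facets.

More is known about labeled Gaussian examples. Klivans, O'Donnell and Servedio \cite{KOS} learn any intersection of $m$ half-spaces in time $n^{O(\log m/\eps^2)}$. Vempala \cite{Vem10} reduces the dimension to $m$, which does not help when $m>n$. Diakonikolas, Iakovidis, Kane and Ma \cite{DIKM} obtain the dependence $n^{O(\log(m/\eps))}$ on the dimension in a more demanding model, with a matching statistical query lower bound in that model. These are worst case results, and their bounds are superpolynomial when $m\ge n$. Intersections of random half-spaces are central examples in this area: they are Nazarov's bodies of nearly maximal Gaussian surface area \cite{Naz03}, and the sample lower bound of \cite{KOS} is built from them.

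Our algorithm decomposes a tensor that has more components than dimensions. This has been done for underdetermined ICA \cite{GVX} and for tensors with random components \cite{GM15,MSS}. There the input is a sum of rank one tensors, up to a small error. We have no such formula for a polytope, and we will not need one. We borrow three tools from this literature: contraction with a Gaussian that happens to be well aligned with a component, from Ma, Shi and Steurer \cite{MSS}; truncation of the large singular values of a flattening, from Schramm and Steurer \cite{SS17}; and the tensor power iteration \cite{AGHKT}. Analyzing a random system of constraints by removing one of them is the cavity method, and Section~\ref{sec:prob} is in the spirit of Talagrand's treatment of the perceptron \cite{Tal11}. We use the Kannan--Lov\'asz--Simonovits (KLS) inequality, conjectured in \cite{KLS} and proved in 2026 (see \cite{BKL,BK26}), and the Appell polynomials that appear in its proofs.

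\paragraph{Our results.}
We count exact arithmetic operations on real numbers, and we allow the algorithm to draw Gaussian numbers and to diagonalize a symmetric matrix in polynomial time. The error $d_{TV}(P,K)$ is the total variation distance between the uniform distributions on $P$ and $K$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. In all statements $\delta,\alpha\in(0,1]$ and $C_0$ are fixed, and $n$ is large in terms of them. The exponents of the running times do not depend on $C_0$.

\begin{theorem}\label{thm:main}
Let $n^{1+\delta}\le m\le n^{C_0}$, let $b_1,\dots,b_m\in[1,2]$, let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\RR^n$, and let
\[
K=\{x\in\RR^n : g_i\cdot x\le b_i \text{ for all } i\}.
\]
W.o.p.\ $K$ is a polytope with the following property. For every invertible affine map $A$ and every $\eps\in(0,1)$, Algorithm~\ref{alg:polytope}, given $m,\delta,\eps$ and uniform samples from $AK$, outputs with probability at least $1-1/n$ a polytope $P$ with at most $m$ facets and $d_{TV}(P,AK)\le\eps$. Its running time is $(m/\eps)^{O(1/\delta)}$.
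\end{theorem}

\begin{theorem}\label{thm:gauss}
Let $m,1/\eps\le n^{C_0}$, let $b_1,\dots,b_m\ge\delta\sqrt{\log n}$, let $a_1,\dots,a_m$ be independent with law $N(0,I/n)$, and let $K=\{x : a_i\cdot x\le b_i\text{ for all } i\}$. There is an algorithm with running time $(nm/\eps)^{O(1)}$ for which the following holds w.o.p.\ over $K$. Given $m,\eps$ and standard Gaussian points labeled by membership in $K$, it outputs with probability at least $1-1/n$ an intersection of half-spaces whose symmetric difference with $K$ has Gaussian measure at most $\eps$.
\end{theorem}

Both theorems are deduced from the next one, in which everything except one facet is chosen by an adversary. Let $\bar\Phi(\beta)$ be the probability that a standard Gaussian exceeds $\beta$. Given $p_0\ge n^{-C_0}$, call $\beta$ \emph{admissible} if $\beta\ge\delta\sqrt{\log n}$ and $\bar\Phi(\beta)\ge p_0$.

\begin{theorem}\label{thm:one}
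Let $\nu$ be any isotropic log-concave distribution on $\RR^n$. Let $a\sim N(0,S)$, where $\tr S=1$ and $\op{S}\le n^{-\alpha}$. W.o.p.\ over $a$, the following holds for all admissible $\beta$ and all $0<\xi\le p_0/240$. Let $\nu'$ be $\nu$ conditioned on the half-space $H=\{y:a\cdot y\le\beta\}$. Given $\alpha,p_0,\xi$ and samples from any invertible affine image of $\nu'$, Algorithm~\ref{alg:list} computes an affine coordinate system and a list $\cL$ of at most $\ell=(n/p_0)^{O(1/\alpha)}$ vectors in time $(\ell/\xi)^{O(1)}$. W.o.p.\ over its run, in these coordinates:
\begin{enumerate}
\item[(i)] the input distribution has mean $o(1)$ and covariance $I+o(1)$;
\item[(ii)] for every $w\in\cL$ it gives probability at most $\xi$ to $\{y:w\cdot y>1\}$;
\item[(iii)] $H=\{y:w^*\cdot y\le1\}$ with $\norm{w^*}=(1+o(1))/\beta$, and some $w\in\cL$ satisfies $\norm{w-w^*}\le 600\,\xi/p_0$.
\end{enumerate}
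\end{theorem}

These are not worst case results: the direction of a facet must be random for us to find it. Theorem~\ref{thm:main} also leaves out the range $n+1<m<n^{1+\delta}$. The exponents and the required size of $n$ are large, and we have not tried to optimize them.

\paragraph{Idea of the algorithm.}
We put the sample in isotropic position and estimate its cumulant tensor of order $4r$, where $n^r$ is a fixed power of $n/p_0$. We guess the weight with which a facet appears in this tensor, and we project away all directions in which a flattening of the tensor is much larger than that weight. A random contraction of what is left gives a rough estimate of the normal with inverse polynomial probability. A power iteration, in which the projection is relaxed step by step, improves the estimate. Finally, a linear program finds the half-space that contains a large sample and is tightest in the estimated direction.

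\paragraph{Idea of the analysis.}
We never compute the cumulants of the polytope. We only compute how they change when one facet, with unit normal $u$ and at distance $\beta$, is added. The change is a multiple of $u^{\otimes 4r}$, up to a relative error $O(1/\beta)$. Since $\beta$ is only of order $\sqrt{\log n}$, it is important here that the KLS inequality is dimension-free. The tensor before the change may be polynomially larger than the change, and we know nothing about its structure. But it is independent of $u$ and has norm $O(\sqrt n)$, so it almost vanishes on $u^{\otimes r}$. This one property turns out to be enough to extract $u$.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:cumulants} computes the effect of a random cut on the cumulants. Section~\ref{sec:sub} gives the tensor subroutine, and Section~\ref{sec:one} uses it to prove Theorem~\ref{thm:one}. Section~\ref{sec:polytopes} proves Theorem~\ref{thm:main}, using a lemma on the shape of a random polytope that is proved in Section~\ref{sec:prob}. Section~\ref{sec:gauss} proves Theorem~\ref{thm:gauss}.

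\section{Preliminaries}\label{sec:prelim}

For vectors, matrices and tensors, $\norm{\cdot}$ is the Euclidean norm of the entries. The operator norm is $\op{\cdot}$, and errors in covariance matrices are measured in it. If $T$ is a symmetric tensor and $z$ is a tensor of no larger order, $T[z]$ is their contraction, so $\norm{T[z]}\le\norm T\norm z$. The letter $c$ denotes a positive constant that may change from line to line. Outside the exponents of running times and Section~\ref{sec:sub}, implied constants may depend on $\delta,\alpha,C_0$ and on the orders of the tensors, which are bounded. To prove that an event holds w.o.p.\ we fix $D$ and bound its failure probability by $O(n^{-D})$; constants may then depend on $D$ as well.

A random vector is \emph{isotropic} if it has mean $0$ and covariance $I$. Log-concavity is preserved by affine maps, products, marginals and restriction to convex sets. We use the following known results.

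\begin{fact}[KLS inequality \cite{BKL,BK26}]\label{fact:kls}
There is an absolute constant $C$ such that $\var f(Y)\le C\e\norm{\nabla f(Y)}^2$ for every isotropic log-concave $Y$ and every polynomial $f$.
\end{fact}

\begin{fact}[\cite{Bou91,CW01}]\label{fact:mom}
If $Y$ is log-concave, $f$ is a polynomial of degree $d$ and $q\ge1$, then $(\e\abs{f(Y)}^q)^{1/q}\le C_{d,q}\e\abs{f(Y)}$. Hence, for a tensor-valued polynomial $F$ of bounded degree and any fixed $c>0$, w.o.p.\ $\norm{F(Y)}\le n^{c}(\e\norm{F(Y)}^2)^{1/2}$.
\end{fact}

\begin{fact}[\cite{LV07,KLS}]\label{fact:oned}
A log-concave random variable of variance $1$ has density at most $1$, and exceeds its mean with probability at least $1/e$. An isotropic convex body lies in the ball of radius $n+1$ about the origin.
\end{fact}

\begin{fact}[{\cite[Theorem 4.1]{Tro12}}]\label{fact:tropp}
For symmetric $N\times N$ matrices $M_k$ with $\op{\sum M_k^2}\le v$ and independent standard Gaussians $\zeta_k$, $\Pr[\op{\sum\zeta_kM_k}\ge s]\le2Ne^{-s^2/(2v)}$.
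\end{fact}

\begin{fact}[\cite{BEHW}]\label{fact:net}
With probability at least $1-e^{-n}$, a sample of size $O((n/\xi)\log(2/\xi))$ from a distribution on $\RR^n$ meets every half-space of probability at least $\xi$.
\end{fact}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The Hermite polynomials are defined by $e^{\lambda s-\lambda^2/2}=\sum_l\He_l(s)\lambda^l/l!$. In Gaussian $L^2$,
\[
\ind[s>\beta]=\sum_{l\ge0}\frac{\chi_l(\beta)}{l!}\He_l(s),\qquad
\chi_0=\bar\Phi,\quad \chi_l=\varphi\He_{l-1}\ \ (l\ge1).
\]
We have $\sum_l\chi_l^2/l!\le1$, $\chi_l'=-\chi_{l+1}$, and $\chi_l(\beta)=\bar\Phi(\beta)\beta^l(1+O(\beta^{-2}))$ for fixed $l$.

Let $Y$ be isotropic and log-concave, and let $\Lambda(\theta)=\log\e e^{\theta\cdot Y}$. The \emph{cumulant} $\kappa_j$ is the tensor of $j$th derivatives of $\Lambda$ at $0$. The \emph{Appell tensor} $A_j(y)$ is the tensor of $j$th derivatives of $\theta\mapsto e^{\theta\cdot y-\Lambda(\theta)}$ at $0$. Thus $A_0=1$, $A_1=y$ and $A_2=yy^T-I$.

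\begin{lemma}\label{lem:appell}
Fix $j\ge1$. For every function $f$, vector $v$ and symmetric matrix $M$,
\begin{enumerate}
\item[(a)] $\e\norm{A_j(Y)}^2=O(n^j)$ and $\norm{\e f(Y)A_j(Y)}=O\bigl((\e f(Y)^2)^{1/2}\bigr)$;
\item[(b)] $\norm{\kappa_{j+1}[v]}=O(\norm v)$, and so $\norm{\kappa_{j+1}}=O(\sqrt n)$;
\item[(c)] $\norm{\kappa_{j+2}[M]}=O(\norm M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a symmetric tensor $F$ of order $j$, the polynomial $\langle F,A_j\rangle$ has mean $0$ and gradient $jF[A_{j-1}]$. Fact~\ref{fact:kls} and induction on $j$ give $\e\langle F,A_j\rangle^2=O(\norm F^2)$. This implies (a).

Differentiating $\e[(v\cdot Y)e^{\theta\cdot Y-\Lambda(\theta)}]=v\cdot\nabla\Lambda(\theta)$ gives $\e[(v\cdot Y)A_j]=\kappa_{j+1}[v]$, so (b) follows from (a).

Next, differentiate $j$ times the identity
\[
\e[(Y^TMY)e^{\theta\cdot Y-\Lambda(\theta)}]=\langle M,\nabla^2\Lambda(\theta)\rangle+\nabla\Lambda(\theta)^TM\,\nabla\Lambda(\theta).
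\]
The left side gives $\e[(Y^TMY-\tr M)A_j]$, which has norm $O(\norm M)$ by (a) and Fact~\ref{fact:kls}. The right side gives $\kappa_{j+2}[M]$ and a bounded number of terms that equal $(L_i\otimes L_{j-i})M$ up to a permutation of indices, where $0<i<j$ and $L_iv=\kappa_{i+1}[v]$. By (b) these terms have norm $O(\norm M)$.
\end{proof}

\section{Computing the cumulants after a random cut}\label{sec:cumulants}

In this section $\nu,S,a,H,\nu'$ are as in Theorem~\ref{thm:one}, $Y\sim\nu$, and $\kappa_j,A_j$ belong to $\nu$. We put $u=a/\norm a$ and $p=\bar\Phi(\beta)$, and we call the complement of $H$ the \emph{cap}. Note that $\norm S\le n^{-\alpha/2}$, and that admissibility gives $\beta=\Theta(\sqrt{\log n})$ and $p\le n^{-c}$. Let
\begin{equation}\label{eq:r}
r=\text{the least integer with } n^{\alpha r/4}\ge n^2/p_0,\qquad t=4r .
\end{equation}
Then $r$ is bounded and $n^r=(n/p_0)^{O(1/\alpha)}$.

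We first check that $\nu$ has little to do with the direction $u$.

\begin{lemma}\label{lem:contract}
Fix $j\ge3$. W.o.p.\ $\abs{\norm a-1}\le n^{-\alpha/3}$ and
\[
\norm{\kappa_j[u\otimes u]}\le n^{-\alpha/3},\qquad
\op{\kappa_3[u]}\le n^{-\alpha/3},\qquad
\norm{\kappa_t[u^{\otimes r}]}\le p_0/n .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\var\norm a^2=2\norm S^2$ and Fact~\ref{fact:mom}. Let $S=\sum s_ke_ke_k^T$ be the spectral decomposition. By Wick's formula and Lemma~\ref{lem:appell},
\begin{align*}
\e\norm{\kappa_j[a\otimes a]}^2&=\norm{\kappa_j[S]}^2+2\sum_{k,l}s_ks_l\norm{\kappa_j[e_k\otimes e_l]}^2\\
&\le O(\norm S^2)+2\op S\sum_ks_k\norm{\kappa_j[e_k]}^2=O(n^{-\alpha}).
\end{align*}
The tensor $\e a^{\otimes2r}$ is a sum of a bounded number of permutations of $S^{\otimes r}$. Hence
\[
\e\norm{\kappa_t[a^{\otimes r}]}^2=O(\norm{\kappa_t}^2\norm S^r)=O(n^{1-\alpha r/2})=O(p_0^2/n^3).
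\]
Fact~\ref{fact:mom} turns these two estimates into the stated bounds. Finally, $\kappa_3[a]$ is a Gaussian series with coefficients $\sqrt{s_k}\,\kappa_3[e_k]$. For a unit vector $v$ we have $\sum_ks_kv^T\kappa_3[e_k]^2v\le\op S\norm{\kappa_3[v]}^2=O(n^{-\alpha})$, so Fact~\ref{fact:tropp} applies.
\end{proof}

Let $M_j=\e\bigl[\ind[a\cdot Y>\beta]\,A_j(Y)\bigr]$, the expectation being over $Y$.

\begin{lemma}\label{lem:cap}
Fix $j\ge0$. W.o.p., for all admissible $\beta$,
\begin{equation}\label{eq:cap}
M_j=\sum_{\pi}\chi_{\abs\pi}(\beta)\bigotimes_{I\in\pi}\kappa_{\abs I+1}[u]+O(pn^{-c}).
\end{equation}
The sum is over the partitions $\pi$ of $\{1,\dots,j\}$, $\abs\pi$ is the number of blocks, and the factor for a block $I$ occupies the indices in $I$.
\end{lemma}

\noindent\emph{Proof idea:} For fixed $y$ the number $a\cdot y$ is Gaussian, so we can expand the indicator of the cap in Hermite polynomials. The terms of high degree are negligible on average over $a$. The terms of low degree are computed from a generating function.

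\begin{proof}
By Fact~\ref{fact:oned} and Lemma~\ref{lem:appell}(a), changing $\beta$ by at most $(p_0/n)^2$ changes both sides by $O(pn^{-c})$. By a union bound over a grid of polynomial size we may therefore fix $\beta$.

Let $\rho(y)^2=y^TSy$ and $\Omega=\{y:\abs{\rho(y)-1}\le n^{-\alpha/3}\}$. By Facts~\ref{fact:kls} and~\ref{fact:mom}, $\nu(\Omega)=1-n^{-\omega(1)}$. Let $J\ge j$ be a large constant. Put $R(y)=0$ outside $\Omega$, and for $y\in\Omega$ put
\[
R(y)=\ind[a\cdot y>\beta]-\sum_{l\le J}\frac{\chi_l(\beta/\rho(y))}{l!}\He_l\Bigl(\frac{a\cdot y}{\rho(y)}\Bigr).
\]
For $y,y'\in\Omega$ the variables $a\cdot y/\rho(y)$ and $a\cdot y'/\rho(y')$ are standard Gaussians with correlation $\varrho$, where $\abs\varrho\le2\abs{y^TSy'}$. Their Hermite polynomials of degrees $l,l'$ have inner product $l!\varrho^l$ if $l=l'$ and $0$ otherwise. So $\abs{\e_aR(y)R(y')}\le\abs{2y^TSy'}^{J+1}$. With $Y'$ an independent copy of $Y$,
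\[
\e_a\norm{\e_YR(Y)A_j(Y)}^2\le\e\bigl[\abs{2Y^TSY'}^{J+1}\norm{A_j(Y)}\norm{A_j(Y')}\bigr]=O(n^{j-\alpha(J+1)/2}).
\]
Here we used Cauchy--Schwarz, Lemma~\ref{lem:appell}(a), and Fact~\ref{fact:mom} for $Y^TSY'$, whose $L^2$ norm is $\norm S$. If $J$ is large enough in terms of $D$, Markov's inequality gives $\norm{\e_YRA_j}\le p_0/n$ with probability at least $1-n^{-D}$. Fix an $a$ that satisfies this bound, and Lemma~\ref{lem:contract} for all orders up to $J+j$.

Let $Q(y)=\sum_{l\le J}\chi_l(\beta)\He_l(u\cdot y)/l!$. On $\Omega$ we have $\chi_l(\beta/\rho)=\chi_l(\beta)+O(pn^{-c})$ and $a\cdot y/\rho=(1+O(n^{-c}))\,u\cdot y$. Hence, on $\Omega$,
\[
\bigl|\ind[a\cdot y>\beta]-R(y)-Q(y)\bigr|=O(pn^{-c})(1+\abs{u\cdot y})^J .
\]
The part of the left side outside $\Omega$ has $L^2(\nu)$ norm $n^{-\omega(1)}$. Lemma~\ref{lem:appell}(a) now gives $M_j=\e[QA_j]+O(pn^{-c})$. (For $j=0$ that lemma is trivially true.)

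To compute $\e[QA_j]$, write, for $\lambda$ and $\theta$ near $0$,
\[
\e\bigl[e^{\lambda u\cdot Y-\lambda^2/2}\,e^{\theta\cdot Y-\Lambda(\theta)}\bigr]
=e^{\Lambda(\theta+\lambda u)-\Lambda(\theta)-\lambda^2/2}
=e^{\lambda u\cdot\nabla\Lambda(\theta)+\Psi(\lambda,\theta)} .
\]
Each Taylor coefficient of $\Psi$ is a constant times $\kappa_i[u^{\otimes k}]$ with $k\ge2$ and $i\ge3$. Those that matter here have norm $O(n^{-c})$ by Lemma~\ref{lem:contract}. The function $u\cdot\nabla\Lambda$ vanishes at $0$, and its derivatives $\kappa_{i+1}[u]$ have norm $O(1)$. Comparing coefficients, $\e[\He_l(u\cdot Y)A_j]$ is within $O(n^{-c})$ of the $j$th derivative of $(u\cdot\nabla\Lambda)^l$ at $0$. By Leibniz's rule this derivative is $l!\sum_{\abs\pi=l}\bigotimes_{I\in\pi}\kappa_{\abs I+1}[u]$. Summing over $l$ gives \eqref{eq:cap}.
\end{proof}

The next lemma contains all that the algorithm needs, in the coordinates that the algorithm uses.

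\begin{lemma}\label{lem:structure}
W.o.p.\ over $a$, the following holds for all admissible $\beta$, in every affine coordinate system in which the mean and covariance of $\nu'$ are within $1/n$ of $0$ and $I$. Write $H=\{y:u\cdot y\le\beta'\}$ in these coordinates, with $\norm u=1$.
\begin{enumerate}
\item[(a)] $\beta'=\beta+o(1)$, the cap has $\nu$-measure $(1+o(1))p$, and $\nu$ has mean $o(1)$ and covariance $I+o(1)$.
\item[(b)] Under $\nu$ conditioned on the cap, $u\cdot Y-\beta'$ has mean $o(1)$, and $e\cdot Y$ has mean $o(1)$ and variance $1+o(1)$, uniformly over unit vectors $e\perp u$.
\item[(c)] Let $\kappa_t'$ be the $t$th cumulant of $\nu'$ and let $\sigma=p\beta^t$. Then $-\kappa_t'/\sigma=T_0+u^{\otimes t}+E$, where $T_0$ and $E$ are symmetric and
\[
\norm{T_0[u^{\otimes r}]}=O(1/n),\qquad\norm E=O(\beta^{-1}),\qquad\norm{E[u^{\otimes(t-1)}]}=O(\beta^{-2}).
\]
\end{enumerate}
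\end{lemma}
\begin{proof}
We first work in the original coordinates, where $\beta'=\beta/\norm a$. Lemma~\ref{lem:cap} gives, up to errors $O(pn^{-c})$,
\[
M_0=p,\qquad M_1=\chi_1u,\qquad M_2=\chi_2uu^T+\chi_1\kappa_3[u].
\]
Since $\op{\kappa_3[u]}\le n^{-\alpha/3}$ and $\chi_1/p=\beta+O(1/\beta)$, this proves (a) and (b). It also shows that $\nu'$ has mean $O(n^{-c})$ and covariance $I+O(n^{-c})$.

By Lemma~\ref{lem:appell}(b), the term of a partition $\pi$ in \eqref{eq:cap} has norm $O(p\beta^{\abs\pi})$. So $M_j=p\beta^j(u^{\otimes j}+O(1/\beta))$. Now contract $M_t$ with $u^{\otimes(t-1)}$. If $\pi$ has a block $I$ with $\abs I\ge2$, then $\kappa_{\abs I+1}[u]$ is contracted with at least one more copy of $u$, and the term becomes $O(pn^{-c})$. Hence
\[
M_t[u^{\otimes(t-1)}]=\chi_tu+O(pn^{-c})=\sigma\bigl(u+O(\beta^{-2})\bigr).
\]
The logarithm of the Laplace transform of $\nu'$ is, up to an additive constant,
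\[
\Lambda(\theta)+\log\Bigl(1-\e\bigl[\ind[a\cdot Y>\beta]\,e^{\theta\cdot Y-\Lambda(\theta)}\bigr]\Bigr).
\]
The derivatives at $0$ of the expectation are the tensors $M_j$, so $\kappa_t'=\kappa_t-M_t+O(p^2\beta^t)$. This proves (c) with $T_0=-\kappa_t/\sigma$, by Lemma~\ref{lem:contract} and $\sigma\ge p_0$.

Any coordinate system as in the statement is, up to a rotation, obtained by a map $y\mapsto Wy+s$ with $\op{W-I}+\norm s=O(n^{-c})$. The normal becomes $\tilde u=W^{-T}u/\norm{W^{-T}u}=u+O(n^{-c})$. On the cap, the mean has norm $O(\beta)$ and the second moment matrix has operator norm $O(\beta^2)$, so (a) and (b) persist. The cumulant becomes $W^{\otimes t}\kappa_t'$. The tensor $W^{\otimes t}(u^{\otimes t}+E)$ equals $\tilde u^{\otimes t}+E+O(n^{-c})$. For the large part $T_0$ we use the exact identity
\[
(W^{\otimes t}T_0)[\tilde u^{\otimes r}]=\norm{W^{-T}u}^{-r}\,W^{\otimes3r}\bigl(T_0[u^{\otimes r}]\bigr).
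\]
Thus (c) persists as well.
\end{proof}

\section{Subroutine for finding an isolated component of a tensor}\label{sec:sub}

In this section implied constants are absolute. Let $\tau$ be small, and let $T$ be a symmetric tensor of order $4r$ of the form
\begin{equation}\label{eq:hyp}
T=T_0+u^{\otimes4r}+E,\quad\norm{T_0[u^{\otimes r}]}\le\tau^2,\quad\norm E\le\tau,\quad\norm{E[u^{\otimes(4r-1)}]}\le\tau^2,
\end{equation}
where $u$ is a unit vector and $T_0,E$ are symmetric. Nothing is assumed about the size or the rank of $T_0$. We want to find $u$.

Let $V=(\RR^n)^{\otimes r}$ and $N=n^r$, and view $T$ as a tensor of order $4$ on $V$. Let $G$ be the positive semidefinite operator on $V$ with $\langle z,Gz\rangle=\norm{T[z]}^2$. Let $P_d$ be the orthogonal projection onto the eigenspaces of $G$ with eigenvalue at most $d^{-2}$. The number $d_0$ is a small absolute constant that is fixed in the proof.

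\begin{subroutine}
\caption{Find one isolated component.}\label{sub:comp}
\begin{algorithmic}
\State Input: A symmetric tensor $T$ of order $4r$, and $\tau>0$.
\State Output: A unit vector $v\in\RR^n$.
\vspace{.2em}\hrule\vspace{.2em}
\State Draw a standard Gaussian $\Gamma\in V\otimes V$.
\State Let $z$ be a top unit eigenvector of the $N\times N$ matrix $P_{d_0/12}\,T[\Gamma]\,P_{d_0/12}$. Let $d=d_0$.
\While{$d\ge\tau/d_0$}
\State Replace $z$ by the normalization of $T[(P_dz)^{\otimes3}]$, and replace $d$ by $d/2$.
\EndWhile
\State View $z$ as an $n\times n^{r-1}$ matrix $Z$. Output a top unit eigenvector $v$ of $ZZ^T$.
\end{algorithmic}
\end{subroutine}

\begin{lemma}\label{lem:sub}
If \eqref{eq:hyp} holds and $\tau$ is below an absolute constant, then with probability at least $N^{-O(1)}$ the output of Subroutine~\ref{sub:comp} is within $O(\tau^2)$ of $u$ or $-u$.
\end{lemma}
\begin{proof}
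Let $x=u^{\otimes r}$. Since $\norm{T[x]}\le2$, for all $d$ and all $z\in V$ we have
\begin{equation}\label{eq:proj}
\norm{x-P_dx}\le2d,\qquad\norm{T[P_dx]}\le2,\qquad\norm{T[P_dz]}\le\norm z/d .
\end{equation}

\emph{The starting point.} Put $d=d_0/12$ and $P=P_d$. Write $\Gamma=\zeta\,x\otimes x+\Gamma'$, where $\zeta$ is a standard Gaussian and $\Gamma'\perp x\otimes x$ is independent of $\zeta$. For any orthonormal basis $(\Gamma_k)$ of $V\otimes V$ we have $\sum_kT[\Gamma_k]^2=G$, and therefore
\[
\sum_k(P\,T[\Gamma_k]P)^2\preceq PGP\preceq d^{-2}I.
\]
By Fact~\ref{fact:tropp}, $\op{P\,T[\Gamma']P}\le d^{-1}\sqrt{2\log4N}$ with probability at least $1/2$. Independently, $\zeta\ge d^{-2}\sqrt{2\log4N}$ with probability $N^{-O(1)}$. Suppose that both happen. Since $\norm{T[x\otimes x]-xx^T}\le2\tau$, \eqref{eq:proj} gives
\[
\op{\zeta^{-1}P\,T[\Gamma]P-xx^T}\le4d+2\tau+d\le6d .
\]
So $z$ is within $12d=d_0$ of $x$ or $-x$. The output does not depend on the sign of $z$, and we assume $\norm{z-x}\le d_0$.

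\emph{One iteration.} Suppose $\norm{z-x}\le d$ with $\tau\le d\le1/40$. Write $P_dz=y=x+f$. By \eqref{eq:proj}, $\norm f\le3d$ and
$\norm{T[y]}\le\norm{T[P_d(z-x)]}+\norm{T[P_dx]}\le3$. Hence
\[
\norm{T_0[f]}\le\norm{T[y]}+\norm{T[x]}+2\norm f\le6 .
\]
This is the purpose of the projection. In the expansion of $T_0[(x+f)^{\otimes3}]$, every term that contains $x$ has norm at most $\tau^2$, and the remaining term has norm at most $6\norm f^2$. Also $E[y^{\otimes3}]=E[x^{\otimes3}]+O(\tau d)$. Therefore
\begin{equation}\label{eq:step}
T[y^{\otimes3}]=\langle x,y\rangle^3x+E[x^{\otimes3}]+O(d^2),\qquad\abs{\langle x,y\rangle-1}\le3d .
\end{equation}
After normalization this vector is within $C_1(d^2+\tau)$ of $x$, for an absolute constant $C_1\ge10$. Set $d_0=1/(4C_1)$. For $\tau/d_0\le d\le d_0$ the new distance is at most $d/2$. So $\norm{z-x}\le d$ holds throughout the loop.

\emph{The output.} The last iteration has $d=O(\tau)$. Let $x'=u^{\otimes(r-1)}$. By \eqref{eq:step} and \eqref{eq:hyp}, $Z=\lambda ux'^T+F$, where $\lambda=1+O(\tau)$, $\norm F=O(\tau)$ and $\norm{Fx'}=O(\tau^2)$. Hence $ZZ^T=\lambda^2uu^T+O(\tau^2)$, and the claim follows.
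\end{proof}

\section{Learning one facet}\label{sec:one}

We now set $\tau=(\log n)^{-1/3}$. Then $1/\beta=o(\tau)$, which lets us apply the subroutine, and $\tau^2=o(1/\beta)$, which is the accuracy that the linear program needs.

\begin{algorithm}
\caption{Listing candidate facets.}\label{alg:list}
\begin{algorithmic}
\State Input: Parameters $\alpha,p_0,\xi$. Samples from a log-concave distribution on $\RR^n$.
\State Output: A coordinate system and a list $\cL$ of vectors.
\vspace{.2em}\hrule\vspace{.2em}
\State Draw $n^5$ samples and pass to coordinates in which their mean is $0$ and their covariance is $I$. Define $r,t$ by \eqref{eq:r}.
\State Let $\hat\kappa$ be the $t$th cumulant of the empirical distribution of $n^{2t+1}/p_0^2$ new samples.
\State Draw a set $\mathcal Y$ of $O((n/\xi)\log(2/\xi))$ new samples, as in Fact~\ref{fact:net}.
\For{each integer power $\hat\sigma$ of $1+1/n$ in $[p_0/2,1]$}
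\State Run Subroutine~\ref{sub:comp} on $-\hat\kappa/\hat\sigma$ independently $n^{O(r)}$ times.
\For{each output $v$, and for its negative}
\State Maximize $w\cdot v$ within a factor $1-\xi$, subject to $w\in[-1,1]^n$ and $w\cdot y\le1$ for all $y\in\mathcal Y$. Add $w$ to $\cL$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma says that a half-space that is almost valid, and is as tight as $H$ in a direction close to $u$, must be close to $H$.

\begin{lemma}\label{lem:lp}
Assume parts (a) and (b) of Lemma~\ref{lem:structure}, and let $w^*=u/\beta'$. Then the density of $u\cdot Y$ under $\nu$ is at least $p/6$ at $\beta'$. Moreover, let $v$ be a unit vector with $\norm{v-u}=o(1/\beta)$, and let $\xi\le p/240$. If $w\cdot v\ge(1-\xi)\,w^*\cdot v$ and $\nu'(w\cdot y>1)\le\xi$, then $\norm{w-w^*}\le600\,\xi/p$.
\end{lemma}
\begin{proof}
Fix a unit vector $e\perp u$. Let $f(s)$ be the integral of the density of $\nu$ over $\{y:u\cdot y=s,\ e\cdot y\ge1/10\}$. This function is log-concave. By Fact~\ref{fact:oned}, the event $e\cdot Y\ge1/10$ has probability at least $1/4$, both under $\nu$ and under $\nu$ conditioned on the cap. Since $\nu(\abs{u\cdot y}>3)\le1/8$, we have $f\ge1/48$ at some point of $[-3,3]$. On the cap, $u\cdot Y\le\beta'+1$ with probability $1-o(1)$ by Markov's inequality, so $f\ge p/6$ at some point of $(\beta',\beta'+1]$. By log-concavity,
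\begin{equation}\label{eq:f}
f\ge p/6\quad\text{on }[3,\beta'].
\end{equation}
This proves the first claim.

Write $w=\lambda u+\vartheta e$ with $\vartheta\ge0$ and $e\perp u$ a unit vector. Let $z=v/(w^*\cdot v)$. Then $u\cdot z=\beta'$, $\abs{e\cdot z}\le1/20$, and $w\cdot z=1-\xi+\Delta_0$ with $\Delta_0\ge0$. Put $\Delta=\Delta_0+\vartheta$. From $\lambda\beta'=w\cdot z-\vartheta\,e\cdot z$ we get $\abs{\lambda\beta'-1}\le\xi+\Delta$, and in particular $\lambda\le1+\Delta$. If $e\cdot y\ge1/10$ and $u\cdot y=\beta'-s$ with $s\ge0$, then
\[
w\cdot y=w\cdot z+\vartheta\,e\cdot(y-z)-\lambda s\ge1-\xi+\Delta/20-(1+\Delta)s .
\]
This exceeds $1$ for $s<s_0=(\Delta/20-\xi)/(1+\Delta)$, and $s_0\le1/20$. On $H$ the density of $\nu'$ is at least that of $\nu$, so \eqref{eq:f} gives $s_0p/6\le\xi$. As $6\xi/p\le1/40$, this implies $\Delta\le280\,\xi/p$. Finally, $\norm{w-w^*}\le\vartheta+(\xi+\Delta)/\beta'\le600\,\xi/p$.
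\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix an $a$ for which Lemma~\ref{lem:structure} holds. By Fact~\ref{fact:mom}, a monomial of bounded degree in a nearly isotropic log-concave vector has bounded moments of every fixed order. So its average over $k$ samples is w.o.p.\ within $n^{1/4}/\sqrt k$ of its mean. Applied in isotropic coordinates for the input, this shows that after the first step the input has mean and covariance within $1/n$ of $0$ and $I$. This proves (i), and Lemma~\ref{lem:structure} applies in the coordinates of the algorithm. Each entry of a cumulant is a fixed polynomial in moments, so w.o.p.\ we also have $\norm{\hat\kappa-\kappa_t'}\le p_0/n$. Part (ii) is Fact~\ref{fact:net}.

Since $p_0\le\sigma\le1$, some $\hat\sigma$ is within a factor $1+1/n$ of $\sigma$. For this value $T=-\hat\kappa/\hat\sigma$ satisfies \eqref{eq:hyp}, by Lemma~\ref{lem:structure}(c): the tensor $T_0$ is only rescaled, and $E$ changes by $O(1/n)$. By Lemma~\ref{lem:sub}, w.o.p.\ one of the vectors $v$ tried satisfies $\norm{v-u}=O(\tau^2)=o(1/\beta)$. The vector $w^*$ is feasible for the linear program, so the solution found satisfies $w\cdot v\ge(1-\xi)w^*\cdot v$. Now (ii) and Lemma~\ref{lem:lp} give (iii).

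The list has $n^{O(r)}=(n/p_0)^{O(1/\alpha)}$ elements, and the tensors have $n^{O(r)}$ entries. Each linear program is solved to the required accuracy in polynomial time by the ellipsoid method.
\end{proof}

\section{Learning random polytopes}\label{sec:polytopes}

We apply Theorem~\ref{thm:one} to each facet in turn, with the other facets playing the role of the adversary. A normal must still look random after the other facets are put in isotropic position. This is guaranteed by the following lemma, which is proved in Section~\ref{sec:prob}.

\begin{lemma}\label{lem:shape}
Let $K$ be as in Theorem~\ref{thm:main}, allowing $m\ge n^{1+\delta}/2$. There is a non-random number $B$ with $(\delta/3)\log n\le B^2\le2\log m$ such that w.o.p.\ $K$ is bounded, and its centroid $\mu$ and covariance matrix $\Sigma$ satisfy
\[
\norm\mu=o(1/B),\qquad\tr\Sigma=(1+o(1))/B^2,\qquad\op\Sigma\le n^{-\delta/100}\tr\Sigma .
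\]
\end{lemma}

The list produced by Algorithm~\ref{alg:list} contains many half-spaces that are not facets. We discard them by asking which half-space is tightest at a random point.

\begin{algorithm}
\caption{Learning a random polytope.}\label{alg:polytope}
\begin{algorithmic}
\State Input: Parameters $m,\delta,\eps$. Uniform samples from a polytope in $\RR^n$.
\State Output: A polytope $P$.
\vspace{.2em}\hrule\vspace{.2em}
\State Let $\alpha=\delta/100$ and $p_0=m^{-5}$, let $\ell$ be the list size of Theorem~\ref{thm:one}, and let $\xi=(\eps/(\ell m^{12}))^4$.
\State Run Algorithm~\ref{alg:list} to get $\cL$, and work in its coordinates.
\State Draw $m^8$ new samples. For each sample $y$, mark a vector $w\in\cL$ that maximizes $w\cdot y$.
\State Let $U$ be a maximal set of marked vectors with pairwise distances greater than $2\xi^{1/4}$.
\State Output $P=\{y:w\cdot y\le1\text{ for all }w\in U\}$, mapped back to the input coordinates.
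\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and apply Lemma~\ref{lem:shape} to the polytope defined by the other $m-1$ constraints. Let $X$ be uniform in that polytope and let $\nu$ be the law of $Y=\Sigma^{-1/2}(X-\mu)$. The $i$th constraint reads $a\cdot Y\le\beta$, where
\[
a=\frac{\Sigma^{1/2}g_i}{\sqrt{\tr\Sigma}},\qquad\beta=\frac{b_i-g_i\cdot\mu}{\sqrt{\tr\Sigma}} .
\]
Given the other constraints, $a\sim N(0,S)$ with $S=\Sigma/\tr\Sigma$. Since $\norm\mu=o(1/\sqrt{\log n})$, w.o.p.\ $\abs{g_i\cdot\mu}\le0.01$, and then $0.9B\le\beta\le2.1B$. So $\beta\ge(\delta/2)\sqrt{\log n}$ and $\bar\Phi(\beta)\ge m^{-5}$. Theorem~\ref{thm:one} holds for all admissible $\beta$ at once, so the dependence of $\beta$ on $g_i$ does no harm. The input distribution is an affine image of $\nu'$.

By a union bound, w.o.p.\ the conclusions of Theorem~\ref{thm:one} and Lemma~\ref{lem:lp} hold for all $i$, for the single run of Algorithm~\ref{alg:list}. From now on $K$ denotes the input polytope in the coordinates of that run. Thus $K=\{y:w_i\cdot y\le1\text{ for all }i\}$, and its gauge is $\norm y_K=\max_iw_i\cdot y$. By Fact~\ref{fact:oned}, $\norm y\le2n\norm y_K$. For each $i$ there is a $w\in\cL$ with
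\begin{equation}\label{eq:near}
\abs{(w-w_i)\cdot y}\le1200\,nm^5\xi\le\xi^{1/2}\quad\text{for all }y\in K .
\end{equation}
By the first claim of Lemma~\ref{lem:lp}, the cone from the origin over the $i$th facet has probability at least $p_0/(6n)$. So w.o.p.\ each of these cones receives one of the $m^8$ samples.

Call $y\in K$ \emph{bad} if there is a $w\in\cL$ such that either
\begin{enumerate}
\item $w\cdot y>\norm y_K+\xi^{1/2}$, or
\item $\abs{(w-w_i)\cdot y}\le\xi^{1/2}$ for some $i$ with $\norm{w-w_i}>\xi^{1/4}$.
\end{enumerate}
For uniform $y$, the point $z=y/\norm y_K$ is independent of $\norm y_K$, and $\norm y_K^n$ is uniform in $[0,1]$. The first event implies $w\cdot z>1+\xi^{1/2}$. Given such a $z$, we have $w\cdot y>1$ with probability at least $\xi^{1/2}/2$. So by Theorem~\ref{thm:one}(ii) the first event has probability at most $2\xi^{1/2}$ for each $w$. By Fact~\ref{fact:oned} the second has probability at most $4\xi^{1/4}$ for each $w$ and $i$. Hence some sample is bad with probability at most $6\ell m^9\xi^{1/4}\le6/m^3$.

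Suppose that no sample is bad, and let $y$ be a sample in the cone over facet $i$, so that $\norm y_K=w_i\cdot y$. By \eqref{eq:near} and the failure of the first event, its marked vector $w$ satisfies $\abs{(w-w_i)\cdot y}\le\xi^{1/2}$. By the failure of the second, $\norm{w-w_i}\le\xi^{1/4}$. It follows that $\abs U\le m$, that each element of $U$ is within $\xi^{1/4}$ of some $w_i$, and that each $w_i$ is within $3\xi^{1/4}$ of $U$. With $\eta=6n\xi^{1/4}$ we get $\abs{\max_{w\in U}w\cdot y-\norm y_K}\le\eta\norm y_K$ for all $y$. Therefore
\[
(1+\eta)^{-1}K\subseteq P\subseteq(1-\eta)^{-1}K,\qquad
d_{TV}(P,K)\le1-\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^n\le2n\eta\le\eps .
\]
Total variation distance is affinely invariant, and the running time is $(\ell m/\eps)^{O(1)}$ with $\ell=m^{O(1/\delta)}$.
\end{proof}

\section{Probabilistic results}\label{sec:prob}

In this section we prove Lemma~\ref{lem:shape}.

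\medskip\noindent\emph{Proof idea:} The expected volume of $K$ is concentrated near one sphere, and the actual volume is not much smaller than the expected volume. So almost all of $K$ lies in a thin shell. A convex body with this property cannot have a direction of large variance.

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
By Fact~\ref{fact:net}, w.o.p.\ every unit vector $v$ has $g_i\cdot v>4$ for some $i$. Then $K$ lies in the ball of radius $1/2$.

\emph{The expected volume.} A point of norm $e^s\le1/2$ lies in $K$ with probability $e^{-q(s)}$, where $q(s)=\sum_i\psi_i(s)$ and $\psi_i(s)=-\log\Phi(b_ie^{-s})$. With $B_i=b_ie^{-s}\ge2$,
\[
\psi_i'=B_i\varphi(B_i)/\Phi(B_i),\qquad\psi_i''=\psi_i'\,(B_i^2-1+\psi_i')\ge\psi_i' .
\]
So $q'$ increases from $0$ to $\Omega(m)$, and there is an $s_*$ with $q'(s_*)=n$. Let $B=e^{-s_*}$. From $m\varphi(2B)\le n\le2mB\varphi(B)$ we get the stated bounds on $B$. Let $F(s)=ns-q(s)$. Since $q''\ge q'$, we have $q'(s_*+h)\ge ne^h$ for $h\ge0$ and $q'(s_*+h)\le ne^h$ for $h\le0$. Hence, whenever $e^{s_*+h}\le1/2$,
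\[
F(s_*+h)\le F(s_*)-n(e^h-1-h).
\]
Let $\theta=\delta/24$ and $h=n^{-\theta/3}$, and call $\{x:e^{-h}\le B\norm x\le e^h\}$ the \emph{shell}. Let $v_n$ be the volume of the unit ball. In polar coordinates, the part of $K$ that is inside the ball of radius $1/2$ and outside the shell has expected volume
\begin{equation}\label{eq:annealed}
nv_n\int_{\abs{s-s_*}>h,\ e^s\le1/2}e^{F(s)}\,ds\le v_n\exp\bigl(F(s_*)-nh^2/4\bigr).
\end{equation}

\emph{The actual volume.} Let $\Theta_j$ be the set of unit vectors $v$ such that $v/B$ satisfies the first $j$ constraints, and let $\omega_j$ be its normalized measure. Let $p_j=\bar\Phi(b_jB)$ and $W_j=1-\omega_j/\omega_{j-1}$, with $W_j=p_j$ if $\omega_{j-1}=0$. Given the earlier constraints, $W_j\in[0,1]$ has mean $p_j$. We have $\sum p_j\le q(s_*)$. Also $\psi_j'(s_*)\ge B^2p_j$, so $\sum p_j\le n/B^2$. For $0\le\lambda\le1$ we have $\e\exp(\lambda\sum W_j)\le\exp((\lambda+\lambda^2)\sum p_j)$. Taking $\lambda=n^{-1/3}/2$ shows that w.o.p.
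\begin{equation}\label{eq:sumW}
\sum W_j\le\sum p_j+n^{2/3}\le2n/B^2 .
\end{equation}

Next we bound each $W_j$. Condition on earlier constraints for which $\omega_{j-1}\ge e^{-4n/B^2}$, and fix an integer $k$. Then $\e W_j^k$ is the probability that $k$ independent uniform points $v_1,\dots,v_k$ of $\Theta_{j-1}$ all satisfy $g_j\cdot v_l>b_jB$. By the standard bound on spherical caps, their pairwise inner products are at most $1/k$, except with probability $k^2e^{-n/(2k^2)}/\omega_{j-1}=n^{-\omega(1)}$. In that case $\norm{\sum v_l}^2\le2k$, and $g_j\cdot\sum v_l>kB$ has probability at most $e^{-kB^2/4}$. By Markov's inequality,
\[
\Pr[W_j>e^{-B^2/8}]\le e^{-kB^2/8}+n^{-\omega(1)} .
\]
As $k$ is arbitrary and $e^{-B^2/8}\le n^{-\theta}$, under this conditioning $W_j\le n^{-\theta}$ w.o.p. If \eqref{eq:sumW} holds and $W_1,\dots,W_{j-1}\le1/2$, then $\omega_{j-1}\ge e^{-4n/B^2}$. So by induction, w.o.p.\ $W_j\le n^{-\theta}$ for all $j$. It follows that $\omega_m\ge e^{-4n/B^2}$, and more precisely that
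\[
-\log\omega_m\le(1+n^{-\theta})\sum W_j\le q(s_*)+3n^{1-\theta}.
\]
Since $K$ is convex and contains the origin,
\begin{equation}\label{eq:quenched}
\vol K\ge v_nB^{-n}\omega_m\ge v_n\exp\bigl(F(s_*)-3n^{1-\theta}\bigr).
\end{equation}
Now $n^{1-\theta}=o(nh^2)$. By \eqref{eq:annealed}, \eqref{eq:quenched} and Markov's inequality, w.o.p.\ the shell contains all but an $n^{-\omega(1)}$ fraction of $K$. In particular $\tr\Sigma+\norm\mu^2=(1+o(1))/B^2$.

\emph{The covariance and the centroid.} Let $v$ be a unit vector and $\varsigma^2=v^T\Sigma v$. By Fact~\ref{fact:oned}, each of the sets
\[
K_\pm=\{x\in K:\pm v\cdot(x-\mu)\ge\varsigma/10,\ B\norm x\le e^h\}
\]
has at least a quarter of the volume of $K$. By the Brunn--Minkowski inequality so does $(K_++K_-)/2\subseteq K$, which therefore meets the shell. By the parallelogram law its points have squared norm at most $e^{2h}/B^2-\varsigma^2/100$. Hence $\varsigma^2\le500h/B^2$, and so $\op\Sigma\le500\,n^{-\delta/72}/B^2$.

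If $\mu\ne0$, take $v=\mu/\norm\mu$. Then $K_+$ lies in the ball with center $\mu$ and squared radius $e^{2h}/B^2-\norm\mu^2$. By \eqref{eq:quenched},
\[
(e^{2h}-B^2\norm\mu^2)^{n/2}\ge\omega_m/4=e^{-o(n)} .
\]
So $B\norm\mu=o(1)$, and all three estimates follow.
\end{proof}

\section{Learning from labeled Gaussian examples}\label{sec:gauss}

The positive examples are samples from the Gaussian measure $\gamma_n$ conditioned on $K$, which is log-concave. An entropy bound takes the place of Lemma~\ref{lem:shape}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Estimate $\gamma_n(K)$ within $\eps/4$. If the estimate is below $\eps/2$, output the empty set. Otherwise $\gamma_n(K)\ge\eps/4$. Run Algorithm~\ref{alg:list} on the positive examples with $\alpha=1/2$, $p_0=(\eps/(nm))^3$ and a value of $\xi$ chosen below. Output the intersection of the half-spaces $\{w\cdot y\le1\}$, $w\in\cL$.

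Suppose that $\gamma_n$ is conditioned on a set of measure at least $\eps/4$. Let $\mu$ and $\Sigma$ be the resulting mean and covariance, and let $\lambda_j$ be the eigenvalues of $\Sigma$. The relative entropy with respect to $\gamma_n$ is at most $\log(4/\eps)$, and among distributions with given mean and covariance it is smallest for the Gaussian. So
\[
\norm\mu^2+\sum_j(\lambda_j-1-\log\lambda_j)\le2\log(4/\eps)=O(\log n).
\]
It follows that
\begin{equation}\label{eq:entropy}
\norm\mu^2=O(\log n),\qquad\eps^2/50\le\lambda_j\le O(\log n),\qquad\tr\Sigma=(1+o(1))n .
\end{equation}

Call $i$ \emph{relevant} if $b_i\le2\sqrt{\log(nm/\eps)}$. W.o.p.\ all $\norm{a_i}^2\le2$, and then the other constraints together cut off measure at most $\eps/n$. Let $i$ be relevant, and condition on all normals except $a_i$. We may assume that the intersection of the other $m-1$ half-spaces has measure at least $\eps/4$, because it contains $K$. Let $\mu,\Sigma$ belong to $\gamma_n$ conditioned on this intersection, and let $\nu$ be its isotropic image. The $i$th constraint reads $a\cdot Y\le\beta$, where
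\[
a=\sqrt{n/\tr\Sigma}\;\Sigma^{1/2}a_i\sim N(0,\Sigma/\tr\Sigma),\qquad\beta=\sqrt{n/\tr\Sigma}\;(b_i-a_i\cdot\mu).
\]
By \eqref{eq:entropy}, $\op\Sigma/\tr\Sigma\le n^{-1/2}$ and w.o.p.\ $\beta=(1+o(1))b_i$. So $\beta$ is admissible, with $\delta/2$ in place of $\delta$. By Theorem~\ref{thm:one} and a union bound, every relevant constraint has the form $w_i\cdot y\le1$ in the coordinates of the algorithm, with $\norm{w_i}\ge1/n$ and $\norm{w-w_i}\le600\,\xi/p_0$ for some $w\in\cL$.

These coordinates are $y=W(x-\bar x)$. By \eqref{eq:entropy} for $K$ itself, $\op W$, $\op{W^{-1}}$ and $\norm{\bar x}$ are at most $n/\eps$. For $x\sim\gamma_n$, the variable $w_i\cdot y$ is therefore Gaussian with standard deviation at least $\eps/n^2$, and $\e\abs{(w-w_i)\cdot y}\le\xi\,(nm/\eps)^{O(1)}$. If $w\cdot y\le1<w_i\cdot y$, then either $\abs{w_i\cdot y-1}\le\xi^{1/2}$ or $\abs{(w-w_i)\cdot y}\ge\xi^{1/2}$. This has probability at most $\xi^{1/2}(nm/\eps)^{O(1)}$.

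The output omits a part of $K$ of measure at most $\ell\xi$. Its total error is thus at most $\ell\xi+\eps/n+\xi^{1/2}(nm/\eps)^{O(1)}$. Since $\ell=(nm/\eps)^{O(1)}$ does not depend on $\xi$, the error is at most $\eps$ for a suitable $\xi=(\eps/(nm))^{O(1)}$.
\end{proof}

\section{Conclusion}

The method of moments can learn polytopes that have no product structure and no usable formula for their moments. It is enough to know how one facet changes a cumulant, and that the rest of the body is unrelated to the direction of that facet.

Several questions are left. Does Theorem~\ref{thm:main} extend to $m=O(n)$? There $\beta$ is bounded, and our estimate no longer shows that the change in the cumulant is close to rank one. Is a small random perturbation of an arbitrary polytope learnable in polynomial time? And can the same be done for the convex hull of polynomially many random points?

\end{document}
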